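\documentclass[reqno]{amsart}
\usepackage{amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}

\title[Exact local rate of a derivative-free Newton iteration]
{The exact local rate of a derivative-free Newton iteration for equality constrained nonlinear least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Newton iteration in the derivative-free algorithm of Chen and Fan, which takes forward differences along a random orthonormal frame and uses the last step length as the smoothing parameter. We show that, unless the curvature term of the Lagrangian vanishes, the iteration almost surely does not converge superlinearly, whatever bounded Hessian approximations are used. Under the Dennis--Mor\'e condition its convergence factor is exactly $e^\Lambda$, where $\Lambda$ is the Lyapunov exponent of a recurrence of random Fibonacci type. A regular minimizer attracts the iteration if $\Lambda<0$, and is almost surely not its limit if $\Lambda>0$. We give a closed formula for $\Lambda$ whose error is bounded by an absolute constant and tends to zero as an effective dimension grows. For the projection of a point of norm two onto the unit sphere in $\R^n$, the solution attracts the iteration if and only if $n\le9$.
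\end{abstract}

\maketitle

\section{Introduction}

Fitting a simulated model to data under side conditions leads to the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \tfrac12\|r(x)\|^2\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where only the values of $r:\R^n\to\R^p$ and $c:\R^n\to\R^m$ are available. A Newton method for \eqref{prob} then needs difference approximations of the Jacobian matrices, and a rule for the difference radius. The length of the last step is a natural choice, since it needs no tuning and tends to zero whenever the iterates converge.

For nonlinear equations this choice is well understood. It gives a method of secant type with R-order at least $(1+\sqrt5)/2$ \cite[Chapter 11]{OR}. For least squares, Brown and Dennis \cite{BD} proved local convergence of finite difference Gauss--Newton and Levenberg--Marquardt (LM) methods, with a quadratic rate for zero residuals. Boggs and Dennis \cite{BoD} analyzed the effect of difference errors by stability theory. It is classical that a nonzero residual turns an error in the Jacobian into an error of the same order in the gradient.

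For \eqref{prob} with exact derivatives, Orban and Siqueira \cite{OS} gave a regularization method that converges superlinearly. Chen and Fan \cite{CF} made it derivative-free by orthogonal spherical smoothing, that is, by forward differences along a uniformly random orthonormal frame (cf.\ \cite{FW,Ko}). As in their LM method \cite{CF0}, the radius after a Newton step is the length of that step. An inner LM loop is called when the step fails a merit test. Their analysis is global and gives no local rate.

Local rates are known for other zeroth-order Newton methods. Maritan et al.\ \cite{MDS} obtained fast convergence up to an accuracy set by a fixed radius. Liu and Fan \cite{LF} proved R-superlinear convergence under decay conditions on the sampling radii. In the negative direction, Huang and Zhang \cite{HZ} studied non-convergence of probabilistic direct search, and Song et al.\ \cite{So} found mean-square stability limits for the step size of zeroth-order gradient methods. We know of no work that determines the rate when the radius is fed back from the step.

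In this paper we ask whether the Newton iteration of \cite{CF} keeps the local convergence of its exact counterpart. In general it does not. The difference error displaces the next iterate, and this displacement sets the next radius. Near a solution the scaled errors $e_k$ follow the recurrence
\begin{equation}\label{fib}
e_{k+1}=\|e_k-e_{k-1}\|\,\xi_k
\end{equation}
with independent, identically distributed symmetric vectors $\xi_k$. This is a vector analogue of the random Fibonacci sequences of Viswanath \cite{Vi} and of Embree and Trefethen \cite{ET}.

We prove that \eqref{fib} has a Lyapunov exponent $\Lambda$ which gives the exact rate of the nonlinear iteration and whose sign decides local convergence (Theorem \ref{thm:rate}). With the explicit quantity $\sigma^2=\E\|\xi_k\|^2$, we show that
\[
0<\frac12\log\frac{\sigma^2+\sqrt{\sigma^4+4\sigma^2}}2-\Lambda\le C\,\frac{\log(2\nu)}{\nu},
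\]
where $C$ is absolute and $\nu$ is the stable rank of the inverse reduced Hessian (Theorem \ref{thm:bounds}). Thus $\sigma^2=1/2$ is the asymptotically sharp threshold between convergence and almost sure failure. Since $\sigma^2$ can grow linearly in $n$ on perfectly conditioned problems, failure occurs in simple examples, even with exact Hessians. A lower bound on the convergence factor also holds for arbitrary bounded Hessian approximations (Theorem \ref{thm:any}).

Section \ref{sec2} describes the iteration and its smoothing error. Section \ref{sec3} contains the local analysis. In Section \ref{sec4} we estimate $\Lambda$ and find the critical dimension of an example.

\section{The Newton iteration and its smoothing error}\label{sec2}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $C$ and $c_0$ denote positive absolute constants, while $K$ and the constants in $O(\cdot)$ may depend on the problem and on fixed parameters. Their values may change from line to line.

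\subsection{The iteration}
For $\gamma>0$ and $U=[u_1,\dots,u_n]$ in the orthogonal group $\mathrm O(n)$, put
\[
J^r(x,\gamma,U)=\sum_{j=1}^n\frac{r(x+\gamma u_j)-r(x)}{\gamma}\,u_j^T,
\]
and define $J^c(x,\gamma,U)$ in the same way. Let $w=(x,z,y)$, where $z$ stands for the residual and $y$ for the multiplier.

\begin{algorithm}
\caption{Newton iteration with the step length as smoothing parameter}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w_0$, $\gamma_0>0$, $\kappa>0$, $k:=0$.
\STATE Draw $U_k$ uniformly from $\mathrm O(n)$. Set $J^r_k=J^r(x_k,\gamma_k,U_k)$, $J^c_k=J^c(x_k,\gamma_k,U_k)$.
\STATE Choose a symmetric $H_k$ and $\delta_k\ge0$. Find $d_k,z_{k+1},y_{k+1}$ from
\begin{equation}\label{sys}
\begin{aligned}
H_kd_k+(J^r_k)^Tz_{k+1}-(J^c_k)^Ty_{k+1}&=0,\\
r(x_k)+J^r_kd_k-z_{k+1}&=0,\\
c(x_k)+J^c_kd_k+\delta_k(y_{k+1}-y_k)&=0.
\end{aligned}
\end{equation}
\STATE Set $x_{k+1}=x_k+d_k$, $\gamma_{k+1}=\kappa\|d_k\|$, $k:=k+1$, and repeat.
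\end{algorithmic}
\end{algorithm}

For $\kappa=1$, Algorithm \ref{alg} is \cite[Algorithm 1]{CF} with every trial step accepted. The primal regularization term $\rho_kI$ used there is included in $H_k$. We say that the algorithm breaks down if \eqref{sys} is singular or $d_k=0$.

Let $\F_k$ be generated by everything that happens before $U_k$ is drawn. Then $U_k$ is independent of $\F_k$. The choices $H_k,\delta_k$ may depend on both $\F_k$ and $U_k$, as quasi-Newton updates do.

Let $w_*=(x_*,z_*,y_*)$ be a KKT point, with exact Jacobians $J^r_*$ and $J^c_*$. Thus $z_*=r(x_*)$, $c(x_*)=0$ and $(J^r_*)^Tz_*=(J^c_*)^Ty_*$. Put
\[
H_*=\sum_i z_{*,i}\nabla^2r_i(x_*)-\sum_i y_{*,i}\nabla^2c_i(x_*),\qquad W_*=H_*+(J^r_*)^TJ^r_*.
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
(i) $n\ge2$, $0\le m<n$, and $r,c$ are $C^\infty$ near $x_*$.

(ii) $J^c_*$ has rank $m$, and $W_*$ is positive definite on $\mathcal T=\ker J^c_*$.

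(iii) $H_*\ne0$.
\end{assumption}

Let the columns of $Z$ be an orthonormal basis of $\mathcal T$, and set
\[
P=ZZ^T,\qquad M=Z(Z^TW_*Z)^{-1}Z^T .
\]

\subsection{The leading term of the smoothing error}
Let $q(u)=u^TH_*u$ and $b(U)=\sum_jq(u_j)u_j$. Taylor's formula for $z_*^Tr-y_*^Tc$ gives
\begin{equation}\label{taylor}
(J^r_k)^Tz_*-(J^c_k)^Ty_*=H_*(x_k-x_*)+\tfrac12\gamma_kb(U_k)+O(\|x_k-x_*\|^2+\gamma_k^2).
\end{equation}
Below, $U$ is uniform on $\mathrm O(n)$, $b=b(U)$, and $u$ is uniform on the unit sphere.

\begin{lemma}\label{lem:cov}
Let $\tau=\tr H_*$ and $\beta=(\tau^2+2\|H_*\|_F^2)/((n+2)(n+4))$. The law of $b$ is symmetric, and
\begin{equation}\label{cov}
\Sigma:=\E\,bb^T=\beta I+\frac{4\tau H_*+8H_*^2}{(n+2)(n+4)},\qquad \tfrac12\beta I\preceq\Sigma\preceq6\beta I .
\end{equation}
For $a\ne0$, the real analytic function $a^Tb$ is nonconstant on both components of $\mathrm O(n)$.
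\end{lemma}

\begin{proof}
We have $b(-U)=-b(U)$. Changing the sign of one column preserves the law of $U$, so the cross terms vanish and $\Sigma=n\E[q(u)^2uu^T]$. For a standard Gaussian vector $g$, integration by parts gives
\[
\E[q(g)^2gg^T]=(\tau^2+2\|H_*\|_F^2)I+4\tau H_*+8H_*^2.
\]
Dividing by $\E\|g\|^6=n(n+2)(n+4)$ yields the formula. The bounds hold because
\[
-\tau^2/2\le4\tau t+8t^2\le2\tau^2+10\|H_*\|_F^2
\]
for each eigenvalue $t$ of $H_*$.

Exchanging two columns preserves $b$ and changes the sign of $\det U$. Hence $a^Tb$ has mean zero and variance $a^T\Sigma a>0$ on each component.
\end{proof}

We also need to know that $b$ is rarely close to a given point. The constant in the next lemma depends neither on $n$ nor on $H_*$.

\begin{lemma}\label{lem:ball}
For every matrix $Q\ne0$ with $n$ columns, every vector $v$ and every $t>0$,
\[
\P\big(\|Qb-v\|\le t\,(\E\|Qb\|^2)^{1/2}\big)\le Ct^{1/5}.
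\]
\end{lemma}

\begin{proof}
Let $\theta$ be a uniform angle and $\mathcal V=\operatorname{span}\{\cos\theta,\sin\theta,\cos3\theta,\sin3\theta\}$. Then
\begin{equation}\label{vdc}
|\E e^{\mathrm if(\theta)}|\le(1+c_0\|f\|_\infty^2)^{-1/8},\qquad f\in\mathcal V.
\end{equation}
Near $f=0$ this follows from Taylor's formula and $\E f=0$. On compact sets not containing $0$, the left side is continuous and less than one. For large $f$, note that $f'$ solves a linear differential equation of order four, so $f',\dots,f^{(4)}$ have no common zero. Van der Corput's lemma \cite[Chapter VIII]{St} and compactness of the unit sphere of $\mathcal V$ then bound the left side by $C\|f\|_\infty^{-1/4}$.

Rotate the pairs $(u_{2i-1},u_{2i})$, $i\le l:=\lfloor n/2\rfloor$, by independent uniform angles $\theta_i$. This preserves the law of $U$. Given the unrotated frame, $a^Tb$ is a constant plus $\sum_if_i(\theta_i)$. Here $f_i(\theta)=h_i(\theta)+h_i(\theta+\pi/2)$, and $h_i(\theta)$ is the value of $q(u)a^Tu$ at $u=u_{2i-1}\cos\theta+u_{2i}\sin\theta$. We have $f_i\in\mathcal V$ and $f_i(0)+f_i(-\pi/2)=2h_i(0)$, so $\|f_i\|_\infty\ge|h_i(0)|$. By \eqref{vdc} and convexity,
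\begin{align*}
|\E e^{\mathrm ia^Tb}|&\le\E\Big(1+c_0\sum_{i\le l}h_i(0)^2\Big)^{-1/8}
\le\E\big(1+c_0l\,q(u)^2(a^Tu)^2\big)^{-1/8}\\
&\le Cn^{-1/10}\,\E|q(u)a^Tu|^{-1/5}.
\end{align*}

Let $g$ be an independent standard Gaussian vector and $X=q(u)g^TQu$. For $s>0$ we have $e^{-\|x\|^2/(2s^2)}=\E e^{\mathrm ig^Tx/s}$. Taking $a=Q^Tg/s$ gives
\begin{equation}\label{ball1}
\P(\|Qb-v\|\le s)\le e^{1/2}\,\E e^{-\|Qb-v\|^2/(2s^2)}\le Cs^{1/5}n^{-1/10}\,\E|X|^{-1/5}.
\end{equation}
Write $u=g'/\|g'\|$ with $g'$ standard Gaussian. Then $F=\|g'\|^3X$ is a polynomial of degree four in $(g,g')$. For such polynomials the Carbery--Wright inequality \cite{CW} states that $\P(|F|\le t(\E F^2)^{1/2})\le Ct^{1/4}$. Since $\|g'\|$ is independent of $X$, this and Jensen's inequality give
\[
\E|X|^{-1/5}=\frac{\E|F|^{-1/5}}{\E\|g'\|^{-3/5}}\le C\Big(\frac{\E F^2}{\E\|g'\|^6}\Big)^{-1/10}=C(\E X^2)^{-1/10}.
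\]
Insert this in \eqref{ball1} and use $n\E X^2=\E\|Qb\|^2$.
\end{proof}

\section{Local convergence of the iteration}\label{sec3}

Let $\mathcal C$ be the event that Algorithm \ref{alg} never breaks down and $x_k\to x_*$. On $\mathcal C$ define the convergence factor
\[
R=\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\in[0,1].
\]
R-superlinear convergence means $R=0$. We write
\[
e_k=\kappa(x_k-x_*),\qquad s_k=(e_k,\gamma_k),\qquad N_k=|s_k|,\quad\text{where }|(e,\gamma)|=\|e\|+|\gamma|.
\]
Since $\gamma_{k+1}=\|e_{k+1}-e_k\|$, we have
\begin{equation}\label{Nk}
N_{k+1}\ge\|e_k\|,\qquad R=\limsup_{k\to\infty}N_k^{1/k}.
\end{equation}

\subsection{Arbitrary Hessian approximations}
We first show that a step is rarely much shorter than the radius that produced it. Put $\sigma_0^2=\tr(P\Sigma)$ and $W_k=H_k+(J^r_k)^TJ^r_k$. By \eqref{cov}, $\sigma_0^2\ge(n-m)\beta/2>0$.

\begin{lemma}\label{lem:step}
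There are $\eta_0,K_0,\vartheta>0$, depending only on the problem and $\kappa$, and $\F_{k+1}$-measurable variables $\chi_k\in[0,1]$ with the following properties. For all $k$ and $t>0$,
\begin{equation}\label{chi}
\P(\chi_k\le t\mid\F_k)\le K_0t^\vartheta,\qquad \E[\log\chi_k\mid\F_k]\ge-C.
\end{equation}
If $N_k\le\eta_0$ and \eqref{sys} holds, then
\begin{equation}\label{steplow}
\|W_k\|\,\gamma_{k+1}\ge\kappa\sigma_0\chi_k\gamma_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi(x,\gamma,U)$ be the orthogonal projector onto $\ker J^c(x,\gamma,U)$, and let
\[
G(x,\gamma,U)=\Pi(x,\gamma,U)\big[J^r(x,\gamma,U)^Tr(x)-J^c(x,\gamma,U)^Ty_*\big].
\]
The first two equations of \eqref{sys} give $G(x_k,\gamma_k,U_k)=-\Pi(x_k,\gamma_k,U_k)W_kd_k$. If iteration $k$ is reached with $N_k\le\eta_0$, set
\[
\chi_k=\min\{1,\|G(x_k,\gamma_k,U_k)\|/(\sigma_0\gamma_k)\}.
\]
Otherwise set $\chi_k=1$. Then \eqref{steplow} holds.

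Writing the difference quotients as integrals shows that $G$ extends smoothly to $\gamma=0$ for $x$ near $x_*$, and that $G(x,0,U)$ does not depend on $U$. The bracket vanishes at $(x_*,0)$, so $\partial_\gamma G(x_*,0,U)=\frac12Pb(U)$. Hence
\[
\phi_{x,\gamma}(U):=\frac{G(x,\gamma,U)-G(x,0,U)}\gamma\longrightarrow\tfrac12Pb(U)\quad\text{as }(x,\gamma)\to(x_*,0),
\]
uniformly together with each derivative in $U$. Note that $G/\gamma$ differs from $\phi_{x,\gamma}$ by a vector independent of $U$.

Fix a unit vector $a\in\mathcal T$. By Lemma \ref{lem:cov}, at each point of $\mathrm O(n)$ some directional derivative of $a^Tb$ of positive order is nonzero in a local chart. Thus $\mathrm O(n)$ is covered by finitely many coordinate boxes, on each of which some $\partial_1^l(a^Tb)$ with $l\ge1$ is bounded away from zero. For small $\eta_0$ the same is true of $a^TG/\gamma$, uniformly in $(x,\gamma)$. The sublevel set lemma \cite{CCW} states that, if $|f^{(l)}|\ge1$ on an interval, then $\{|f|\le t\}$ has length at most $C_lt^{1/l}$. With Fubini's theorem this proves the first bound in \eqref{chi}.

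Given $\eta_1>0$, we can decrease $\eta_0$, keeping $K_0$ and $\vartheta$, so that $\|\phi_{x,\gamma}-\frac12Pb\|\le\sigma_0\eta_1$. By Lemma \ref{lem:ball},
\[
-\E[\log\chi_k\mid\F_k]\le\int_0^1\min\{K_0t^\vartheta,\,C(t+\eta_1)^{1/5}\}\,\frac{dt}t .
\]
By dominated convergence the integral is at most $5C+1$ when $\eta_1$ is small.
\end{proof}

\begin{theorem}\label{thm:any}
For every starting point and every rule for $H_k$ and $\delta_k$, almost surely on $\mathcal C\cap\{\sup_k\|H_k\|<\infty\}$,
\[
R\cdot\limsup_{k\to\infty}\|W_k\|\ge c_0\kappa\sigma_0 .
\]
In particular, on this event the convergence is almost surely not R-superlinear, and $\limsup_k\|W_k\|\ge c_0\kappa\sigma_0$.
\end{theorem}

\begin{proof}
By \eqref{chi}, the variables $\log\chi_k$ have bounded second moments. The strong law for martingales gives $\liminf_kk^{-1}\sum_{i<k}\log\chi_i\ge-C$ almost surely. On $\mathcal C$, inequality \eqref{steplow} holds for all large $k$. Thus $\liminf_k\gamma_k^{1/k}\ge e^{-C}\kappa\sigma_0/B$ for every $B>\limsup_k\|W_k\|$. Now use \eqref{Nk} and $R\le1$.
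\end{proof}

\subsection{The limit recurrence}
Define
\[
\xi=\xi(U)=-\tfrac\kappa2Mb(U),\qquad\Psi_U(e,\gamma)=\big(\gamma\xi,\ \|\gamma\xi-e\|\big).
\]
Fix $B>0$. We call iteration $k$ \emph{$\eta$-close} if \eqref{sys} holds and
\[
N_k\le\eta,\quad\delta_k\le\eta,\quad\|H_k\|\le B,\quad\|P(H_k-H_*)d_k\|\le\eta\|d_k\|.
\]
Such an iteration nearly follows the map $\Psi_{U_k}$.

\begin{lemma}\label{lem:exp}
There is $K$ such that, for every $\epsilon>0$ and all sufficiently small $\eta$, every $\eta$-close iteration satisfies
\begin{align}
\|z_{k+1}-z_*\|+\|y_{k+1}-y_*\|&\le K(N_k+\|e_{k+1}\|),\label{E1}\\
\|e_{k+1}-\gamma_k\xi(U_k)\|&\le\epsilon\,(N_k+\|y_k-y_*\|).\label{E2}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar N=N_k+\|e_{k+1}\|$, so that $d_k=O(\bar N)$. The matrices $J^r_k-J^r_*$ and $J^c_k-J^c_*$ are $O(N_k)$. The second equation of \eqref{sys} gives
\[
z_{k+1}-z_*=J^r_*(x_{k+1}-x_*)+O(N_k\bar N).
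\]
With \eqref{taylor}, the first equation becomes
\[
W_*(x_{k+1}-x_*)+(H_k-H_*)d_k+\tfrac12\gamma_kb(U_k)-(J^c_k)^T(y_{k+1}-y_*)=O(N_k\bar N).
\]
Since $J^c_*$ has full rank, \eqref{E1} follows.

Apply $P$ to the last equation and use $P(J^c_k)^T=O(N_k)$. Together with the third equation of \eqref{sys}, this gives
\[
PW_*e_{k+1}+\tfrac\kappa2\gamma_kPb(U_k)=O(\eta\bar N),\qquad J^c_*e_{k+1}=O\big(\eta(\bar N+\|y_k-y_*\|)\big).
\]
The linear map $e\mapsto(PW_*e,J^c_*e)$ is injective and sends $Mb$ to $(Pb,0)$. Hence the left side of \eqref{E2} is $O(\eta(\bar N+\|y_k-y_*\|))$. Finally, $\bar N\le O(N_k)+\|e_{k+1}-\gamma_k\xi(U_k)\|$, and the last term can be absorbed for small $\eta$.
\end{proof}

The map $\Psi_U$ is positively homogeneous but not linear. We define its exponent through a normalized chain, following the approach of Furstenberg and Kifer \cite{FK} to random matrix products. Let $S=\{(e,\gamma):\gamma\ge0,\ |(e,\gamma)|=1\}$. Since $|\Psi_U(e,\gamma)|\ge\max\{\gamma\|\xi\|,\|e\|\}$, we have
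\begin{equation}\label{psib}
\tfrac12\min\{1,\|\xi\|\}\le|\Psi_Us|\le1+2\|\xi\|,\qquad s\in S.
\end{equation}
By Lemma \ref{lem:ball}, $\xi$ has no atoms and $\log\|\xi\|$ is square integrable. Consequently the function $\ell(s)=\E\log|\Psi_Us|$ is continuous on $S$, and the Markov operator
\[
\mathcal Kf(s)=\E f\big(\Psi_Us/|\Psi_Us|\big)
\]
preserves continuous functions.

\begin{lemma}\label{lem:erg}
The operator $\mathcal K$ has a unique invariant probability measure $\pi$. Let $\Lambda=\int\ell\,d\pi$.

(i) Let $(e,\gamma)$ have law $\pi$ and be independent of $\xi$. Then $\gamma>0$ almost surely, the vectors $v=e/\gamma$ and $v'=\xi/\|\xi-v\|$ have the same law, $\log\|v\|$ is integrable, and
\begin{equation}\label{Lam}
\Lambda=\E\log\|\xi-v\|=\E\log\|\xi\|-\E\log\|v\|.
\end{equation}

(ii) For each $\epsilon>0$ there is a continuous $h$ on $S$ with $|\ell+\mathcal Kh-h-\Lambda|\le\epsilon$.
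\end{lemma}

\begin{proof}
An invariant measure exists because $S$ is compact. After one step the coordinate $\gamma$ is positive almost surely. So we may use the coordinate $v=e/\gamma$, in which a step is $v\mapsto\xi/\|\xi-v\|$. We prove uniqueness by a controllability argument (cf.\ \cite[Chapter 7]{MT}).

Fix a value $\xi^\circ\ne0$ of $\xi(U)$. From any $v$, use the inputs $\pm\xi^\circ$ with alternating signs, the first one being different from $v$. The states are $\pm\xi^\circ/t_j$, where $t_{j+1}=\|\xi^\circ\|(1+1/t_j)$. The numbers $t_j$ converge to the positive fixed point $t^\circ$ of this map. By continuity, each neighborhood of $v^\circ=\xi^\circ/t^\circ$ is reached with positive probability from every state. It therefore has positive mass under every invariant measure.

The map $x\mapsto x/\|x-v^\circ\|$ is at most two-to-one. Indeed, a preimage of $\zeta$ has the form $t\zeta$ with $t^2=\|t\zeta-v^\circ\|^2$, and this polynomial equation in $t$ is nontrivial because $v^\circ\ne0$. By Lemma \ref{lem:cov}, it follows that $\zeta(U)=\xi(U)/\|\xi(U)-v^\circ\|$ is not locally constant. Choose $\bar U'$ at which it has a directional derivative $\dot\zeta\in\mathcal T\setminus\{0\}$. The values of $\xi$ form a symmetric set spanning $\mathcal T$, so there is $\bar U''$ with $(\xi(\bar U'')-\zeta(\bar U'))^T\dot\zeta\ne0$. Thus, for $v=v^\circ$, the map
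\[
(U',U'')\mapsto(t,U''),\qquad t=\Big\|\xi(U'')-\frac{\xi(U')}{\|\xi(U')-v\|}\Big\|,
\]
is a submersion at $(\bar U',\bar U'')$.

By the inverse function theorem with parameter $v$, the law of $(t,U'')$ dominates one fixed nonzero measure for all $v$ near $v^\circ$. The same then holds for the state $\xi(U'')/t$ reached after two steps. Hence no two invariant measures are mutually singular. Distinct ergodic measures are mutually singular, so $\pi$ is unique.

For (i), invariance says that $v$ and $v'$ have the same law. Lemma \ref{lem:ball} and the boundedness of $\xi$ show that $\log(1+\|v'\|)$ is integrable. Take expectations in
\[
\log|\Psi_U(e,\gamma)|=\log\|\xi-v\|+\log(1+\|v'\|)-\log(1+\|v\|)
\]
and in $\log\|v'\|=\log\|\xi\|-\log\|\xi-v\|$.

For (ii), the averages $\ell_L=L^{-1}\sum_{i<L}\mathcal K^i\ell$ converge uniformly to $\Lambda$. Otherwise a weak limit of averaged laws of the chain would be an invariant measure other than $\pi$. The function $h=L^{-1}\sum_{i<L}(L-1-i)\mathcal K^i\ell$ satisfies $\ell+\mathcal Kh-h=\ell_L$.
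\end{proof}

\subsection{The exact rate}
The error in \eqref{E2} may depend on $U_k$, and it can dominate at the rare iterations where the leading term is small. Lemma \ref{lem:step} limits the effect of these iterations.

\begin{lemma}\label{lem:shadow}
For every $\epsilon>0$ there are $\eta,K>0$ and a random variable $A$, with $\P(A>t)\le K/t$ for all $t>0$, such that the following holds almost surely. If $1\le j\le k$ and iterations $j-1,\dots,k-1$ are $\eta$-close, then
\[
\big|\log(N_k/N_j)-\Lambda(k-j)\big|\le A+\epsilon k .
\]
The constants $\eta,K$ do not depend on the starting point or on the rule for $H_k,\delta_k$.
\end{lemma}

\begin{proof}
Let $B'$ bound $\|W_i\|$ whenever $\|H_i\|\le B$ and $N_i\le\eta_0$. Put
\[
\omega_i=\tfrac12\min\{1,\ \|\xi(U_i)\|,\ \kappa\sigma_0\chi_i/B'\}.
\]
By Lemmas \ref{lem:ball} and \ref{lem:step}, $\P(\omega_i\le t\mid\F_i)\le Kt^{\min\{\vartheta,1/5\}}$. By \eqref{Nk} and \eqref{steplow}, an $\eta$-close iteration with $\eta\le\eta_0$ satisfies $N_{i+1}\ge\omega_iN_i$.

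Take $h$ from Lemma \ref{lem:erg}(ii), and let $\Phi(s)=\log|s|+h(s/|s|)$ and $\hat s_i=s_i/N_i$. After a breakdown we keep drawing frames and let $\hat s_i$ be a fixed element of $S$. Define
\[
Y_i=\Phi(\Psi_{U_i}\hat s_i)-h(\hat s_i).
\]
Then $|\E[Y_i\mid\F_i]-\Lambda|\le\epsilon$, and $\E Y_i^2\le K$ by \eqref{psib}.

Suppose that iterations $i-1$ and $i$ are $\eta$-close, and let $\omega=\min\{\omega_{i-1},\omega_i\}$. Apply \eqref{E1} at $i-1$ and \eqref{E2} at $i$. For any $\epsilon'\in(0,1]$ and small enough $\eta$, we obtain
\[
|s_{i+1}/N_i-\Psi_{U_i}\hat s_i|\le\epsilon'(1+N_{i-1}/N_i)\le2\epsilon'/\omega .
\]
Both $s_{i+1}/N_i$ and $\Psi_{U_i}\hat s_i$ have norm in $[\omega,K/\omega]$. So their values under $\Phi$ differ by at most $K_1(1+|\log\omega|)$, where $K_1$ does not depend on $\epsilon'$. Choose $t_0>0$ so small that
\[
D_i=K_1(1+|\log\omega_i|)\mathbf 1_{\{\omega_i<t_0\}}
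\]
satisfies $\E[D_i\mid\F_i]\le\epsilon$. By uniform continuity of $\Phi$ on compact sets not containing $0$, we can then choose $\epsilon'$ so that the two values differ by at most $\epsilon$ when $\omega\ge t_0$. This fixes $\eta$, and in all cases
\begin{equation}\label{incr}
|\Phi(s_{i+1})-\Phi(s_i)-Y_i|\le\epsilon+D_{i-1}+D_i .
\end{equation}

The martingales $X_k=\sum_{i<k}(Y_i-\E[Y_i\mid\F_i])$ and $X'_k=\sum_{i<k}(D_i-\E[D_i\mid\F_i])$ have increments of bounded variance. Let $A_0=\sup_{k\ge0}(\max\{|X_k|,|X_k'|\}-\epsilon k)$. The H\'ajek--R\'enyi--Chow inequality \cite{Ch} gives
\[
\P(A_0>t)\le\sum_{k\ge1}\frac K{(t+\epsilon k)^2}\le\frac K{\epsilon t}.
\]
Summing \eqref{incr} over $j\le i<k$ yields
\[
|\Phi(s_k)-\Phi(s_j)-\Lambda(k-j)|\le2\epsilon k+|X_k|+|X_j|+2\sum_{i<k}D_i\le4A_0+8\epsilon k.
\]
Take $A=4A_0+2\|h\|_\infty$ and replace $\epsilon$ by $\epsilon/8$.
\end{proof}

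Let $\mathcal D$ be the event that
\[
\sup_k\|H_k\|<\infty,\qquad\delta_k\to0,\qquad\|P(H_k-H_*)d_k\|=o(\|d_k\|).
\]
The last requirement is the projected Dennis--Mor\'e condition. It characterizes superlinear convergence of sequential quadratic programming with exact first derivatives \cite{BTW}. To prove attraction we assume that
\begin{equation}\label{cons}
\|H_k-H_*\|+\delta_k\le\mu(\Delta_k),\qquad\Delta_k:=\|w_k-w_*\|+\gamma_k,
\end{equation}
for a fixed function $\mu$ with values in $[0,\infty]$ and $\mu(t)\to0$ as $t\to0$. This covers exact second derivatives, with regularization parameters bounded by a multiple of the approximate KKT residual.

\begin{theorem}\label{thm:rate}
(i) For every starting point, $R=e^\Lambda$ almost surely on $\mathcal C\cap\mathcal D$.

(ii) If $\Lambda>0$, then $\P(\mathcal C\cap\mathcal D)=0$ for every starting point.

(iii) Suppose that $\Lambda<0$ and \eqref{cons} holds. Then the probability that the algorithm never breaks down, $w_k\to w_*$ and $R=e^\Lambda$ tends to one as $\Delta_0\to0$.
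\end{theorem}

\begin{proof}
On $\mathcal C\cap\mathcal D\cap\{\sup_k\|H_k\|\le B\}$, for each $\eta$, all late iterations are $\eta$-close. Apply Lemma \ref{lem:shadow} for all integers $B$ and all rational $\epsilon>0$. We obtain $k^{-1}\log N_k\to\Lambda$ almost surely on $\mathcal C\cap\mathcal D$. With \eqref{Nk} this proves (i). Since $R\le1$, it also proves (ii).

For (iii), take $B=\|H_*\|+1$ and $\epsilon=-\Lambda/2$ in Lemma \ref{lem:shadow}. The exact KKT matrix is nonsingular by Assumption \ref{ass}(ii). So there is $\eta_2>0$ such that, whenever $\Delta_i\le\eta_2$, the system \eqref{sys} is nonsingular and iteration $i$ is $\eta$-close. Then $d_i\ne0$ almost surely by Lemma \ref{lem:step}, and Lemma \ref{lem:exp} gives
\[
N_{i+1}\le K\Delta_i,\qquad\Delta_{i+1}\le K(N_i+N_{i+1}).
\]
Fix $t>0$ and work on $\{A\le t\}$. If $\Delta_0,\dots,\Delta_{k-1}\le\eta_2$, then Lemma \ref{lem:shadow} with $j=1$ gives $N_i\le Ke^t\Delta_0e^{\Lambda i/2}$ for $i\le k$. Hence $\Delta_k\le Ke^t\Delta_0e^{\Lambda k/2}$, with $K$ independent of $k$ and $t$.

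When $\Delta_0$ is small in terms of $t$, this bound is at most $\eta_2$, and by induction it holds for all $k$. So $w_k\to w_*$, and $\mathcal D$ holds by \eqref{cons}. It remains to apply (i) and to note that $\P(A\le t)\ge1-K/t$.
\end{proof}

\begin{corollary}
Consider the safeguarded method \cite[Algorithm 1]{CF}, with a new uniform frame for each pair of Jacobian estimates. Suppose that $\Lambda>0$ for $\kappa=1$. Then almost every infinite run that converges to $x_*$ and satisfies $\mathcal D$ calls the inner LM method infinitely often.
\end{corollary}

\begin{proof}
Fix $j$ and start Algorithm \ref{alg} at the $j$-th trial point with its trial radius. Use the frames and parameters of the safeguarded method until that method first rejects a step, and continue in any admissible way afterwards. If all trial steps from $j$ on are accepted, the two runs coincide. Apply Theorem \ref{thm:rate}(ii) conditionally on the past, and take the union over $j$.
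\end{proof}

\begin{remark}\label{rem}
Lemma \ref{lem:exp} uses neither Assumption \ref{ass}(iii) nor the rule for $\gamma_k$. Suppose that $H_*=0$, as for zero residuals, or that the rule is changed so that $\gamma_{k+1}=o(\|d_k\|)$. Then on $\mathcal C\cap\mathcal D$ the lemma gives $\|e_{k+1}\|=o(\|e_k\|+\|e_{k-1}\|+\|e_{k-2}\|)$, and so $R=0$. Thus $H_*\ne0$ is exactly the condition under which a fixed $\kappa$ destroys superlinear convergence.
\end{remark}

\section{Estimates of the exponent and an example}\label{sec4}

\subsection{Explicit bounds}
Define
\[
\sigma^2=\E\|\xi\|^2=\frac{\kappa^2}4\tr(M\Sigma M),\qquad\nu=\frac{\|M\|_F^2}{\|M\|^2},\qquad\lambda(t)=\frac{t+\sqrt{t^2+4t}}2,
\]
with $\Sigma$ from \eqref{cov}. We have $1\le\nu\le n-m$, and $\nu$ is at least $n-m$ divided by the squared condition number of $Z^TW_*Z$. The function $\lambda$ is increasing, $\lambda(t)^2=t(\lambda(t)+1)$, and $\lambda(1/2)=1$.

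Let $\xi'$ be an independent copy of $\xi$, and let $\|\xi\wedge\xi'\|$ be the area of the parallelogram they span. Put $\alpha=\exp\E\log\|\xi\wedge\xi'\|\in[0,\sigma^2]$.

\begin{lemma}\label{lem:area}
$\frac12\log\lambda(\alpha)\le\Lambda<\frac12\log\lambda(\sigma^2)$.
\end{lemma}

\begin{proof}
Take $v,v'$ from Lemma \ref{lem:erg}(i). For the upper bound let $\lambda=\lambda(\sigma^2)$, $V(v)=1+\|v\|^2/\lambda$ and
\[
X=\|\xi-v\|^2\,\frac{V(v')}{V(v)}=\frac{\|\xi-v\|^2+\|\xi\|^2/\lambda}{V(v)}.
\]
Then $\E\log X=2\Lambda$. Also $\E X=\lambda$, because $\E\xi=0$ and $\sigma^2(1+1/\lambda)=\lambda$. Replacing $\xi$ by $-\xi$ changes $X$ by $4\xi^Tv/V(v)$. This is not almost surely zero, since $v\in\mathcal T\setminus\{0\}$ and $\E\xi\xi^T$ is positive definite on $\mathcal T$. So $X$ is not constant, and Jensen's inequality is strict.

For the lower bound we may assume $\alpha>0$. Let $\varphi$ be the angle between $\xi$ and $v$. It has the law of the angle between $\xi$ and $\xi'$, since $v'$ is a positive multiple of $\xi$. Hence $\log\alpha=\E\log\|\xi\|^2+\E\log\sin\varphi$. For $0<t<1$,
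\[
\|\xi-v\|\|\xi+v\|\ge(\|\xi\|^2+\|v\|^2)\sin\varphi\ge\Big(\frac{\|\xi\|^2}t\Big)^t\Big(\frac{\|v\|^2}{1-t}\Big)^{1-t}\sin\varphi .
\]
Take logarithms and expectations. By \eqref{Lam} and the symmetry of $\xi$,
\[
2(2-t)\Lambda\ge\log\alpha-t\log t-(1-t)\log(1-t).
\]
For $t=\alpha/\lambda(\alpha)$ we have $1-t=\alpha/\lambda(\alpha)^2$, and the right side equals $(2-t)\log\lambda(\alpha)$.
\end{proof}

The two bounds are close when $\xi$ and $\xi'$ have nearly constant length and are nearly orthogonal. This is the case for large $\nu$, whatever $H_*$ is.

\begin{lemma}\label{lem:conc}
$\|\E\xi\xi^T\|\le12\sigma^2/\nu$ and $\operatorname{Var}\|\xi\|^2\le C\sigma^4/\nu$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{cov}. For the second, let $f(u)=q(u)^2\|Mu\|^2$ and $s^2=\E\|Mb\|^2=n\E f(u)$. Write
\[
\|Mb\|^2=S_1+S_2,\qquad S_1=\sum_jf(u_j),\qquad S_2=\sum_{i\ne j}q(u_i)q(u_j)\,u_i^TM^2u_j .
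\]
A polynomial $F$ of degree at most six in a standard Gaussian vector satisfies $\E F^2\le C(\E|F|)^2$ \cite[Chapter 5]{Ja}. For homogeneous $F$ the inequality passes to the sphere by polar decomposition. We use it for $f$ and $q^2$.

The operator $f\mapsto\E[f(u_2)\mid u_1]$ is the spherical Radon transform. It annihilates odd functions, and its eigenvalue on spherical harmonics of degree $2l$ is $(-1)^l\prod_{i=1}^l\frac{2i-1}{n+2i-3}$ \cite[Section 3.4]{Gr}. Hence $\operatorname{Cov}(f(u_1),f(u_2))\le\operatorname{Var}f(u)/(n-1)$, and
\[
\operatorname{Var}S_1\le2n\E f(u)^2\le Cs^4/n\le Cs^4/\nu.
\]

By sign symmetry, and then by the arithmetic--geometric mean inequality,
\[
\E S_2^2=2n(n-1)\E\big[q(u_1)^2q(u_2)^2(u_1^TM^2u_2)^2\big]\le2n(n-1)\E\big[q(u_1)^4(u_1^TM^2u_2)^2\big].
\]
Since $\E[(u_1^TM^2u_2)^2\mid u_1]\le\|M\|^2\|Mu_1\|^2/(n-1)$, the Cauchy--Schwarz inequality gives
\[
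\E S_2^2\le2n\|M\|^2\,\E[q(u)^2f(u)]\le C\|M\|^2s^2\,\E q(u)^2 .
\]
Finally, $\E q(u)^2=\beta(n+4)/n\le6s^2/\|M\|_F^2$ by \eqref{cov}. So $\E S_2^2\le Cs^4/\nu$.
\end{proof}

\begin{theorem}\label{thm:bounds}
There is an absolute constant $C$ such that, for every problem satisfying Assumption \ref{ass} and every $\kappa>0$,
\begin{equation}\label{main}
0<\tfrac12\log\lambda(\sigma^2)-\Lambda\le C\,\frac{\log(2\nu)}\nu .
\end{equation}
Moreover, $\Lambda<0$ if $\sigma^2\le\frac12$, and $\Lambda>0$ if $\sigma^2>\frac12+C\log(2\nu)/\nu$.
\end{theorem}

\begin{proof}
The strict inequality is in Lemma \ref{lem:area}. For the other one we distinguish two cases.

Suppose that $\nu\ge24$. Let
\[
Y=\sigma^{-4}\|\xi\wedge\xi'\|^2=Y_1-Y_2,\qquad Y_1=\sigma^{-4}\|\xi\|^2\|\xi'\|^2,\quad Y_2=\sigma^{-4}(\xi^T\xi')^2 .
\]
We have $\E Y_1=1$, and Lemma \ref{lem:conc} gives $\operatorname{Var}Y_1\le C/\nu$ and $\E Y_2\le12/\nu$. Since $Y\ge0$, we have $|Y-1|\le|Y_1-1|+\min\{1,Y_2\}$. Thus $\E(Y-1)^2\le C/\nu$, and so $\P(Y<\frac12)\le C/\nu$.

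The area is $\|\xi\|$ times the length of the component of $\xi'$ orthogonal to $\xi$. Given $\xi$, this component has mean square at least $\sigma^2(1-12/\nu)\ge\sigma^2/2$. Lemma \ref{lem:ball}, applied to both factors, gives $\P(Y\le t)\le Ct^{1/20}$. From
\[
\log Y\ge(Y-1)-(Y-1)^2+\mathbf 1_{\{Y<1/2\}}\log Y
\]
we conclude that
\[
2\log\frac{\sigma^2}\alpha=-\E\log Y\le\frac C\nu+C\int_0^\infty\min\{\nu^{-1},e^{-t/20}\}\,dt\le C\,\frac{\log(2\nu)}\nu .
\]
The function $\lambda(t)/t$ decreases, so $\lambda(\sigma^2)/\lambda(\alpha)\le\sigma^2/\alpha$. Lemma \ref{lem:area} now gives \eqref{main}.

Suppose that $\nu<24$. It is enough to bound the difference in \eqref{main} by an absolute constant. For fixed $v$, Lemma \ref{lem:ball} gives $\E\log\|\xi-v\|\ge\log\sigma-C$. If $\|v\|=a\sigma>0$ and $t\le\frac12$, the same lemma and Chebyshev's inequality give
\[
\P(\|\xi-v\|\le t\|v\|)\le\min\{C(ta)^{1/5},4a^{-2}\}\le Ct^{2/11}.
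\]
So also $\E\log\|\xi-v\|\ge\log\|v\|-C$. By \eqref{Lam}, these two bounds yield $\Lambda\ge\log\sigma-C$ and $2\Lambda\ge\log\sigma-C$. Since $\lambda(\sigma^2)\le2\max\{\sigma,\sigma^2\}$, \eqref{main} follows.

The statements on the sign follow from $\lambda(\frac12)=1$, the bound $\lambda(t)\ge\sqrt{2t}$ for $t\ge\frac12$, and the boundedness of $\log(2\nu)/\nu$, after enlarging $C$.
\end{proof}

In terms of the algorithm, $w_*$ is attracting for every
\[
\kappa\le\sqrt{2/\tr(M\Sigma M)},
\]
and this range cannot be enlarged by more than a factor $1+C\log(2\nu)/\nu$.

\subsection{Projection onto a sphere}
Let $\kappa=1$, as in \cite{CF}, and consider
\begin{equation}\label{sphere}
\min_{x\in\R^n}\ \tfrac12\|x-a\|^2\quad\text{s.t.}\quad\tfrac12(\|x\|^2-1)=0,\qquad\text{where }\|a\|=2 .
\end{equation}
Here $x_*=a/2$, $y_*=-1$, $H_*=I$, $W_*=2I$ and $M=P/2$. With exact derivatives, Newton's method converges locally and quadratically in every dimension.

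\begin{corollary}
Apply Algorithm \ref{alg} with $\kappa=1$ to \eqref{sphere}, and let \eqref{cons} hold.

(i) If $2\le n\le9$, then $\P(w_k\to w_*)\to1$ as $\Delta_0\to0$. Almost every run converging to $w_*$ has the factor $R=e^\Lambda\in(0,1)$.

(ii) If $n\ge10$, then $\P(w_k\to w_*)=0$ for every starting point.
\end{corollary}

\begin{proof}
The vector $b=\sum_ju_j$ has the law of $\sqrt n\,g/\|g\|$ with $g$ standard Gaussian, and $\xi=-Pb/4$. Thus $\sigma^2=(n-1)/16$. By Lemma \ref{lem:area}, $\Lambda<0$ for $n\le9$.

Let $n\ge10$. For independent $g,g'$, the variable $\|Pg\wedge Pg'\|^2$ is a product of chi-square variables with $n-1$ and $n-2$ degrees of freedom. A chi-square variable with $l$ degrees of freedom has mean logarithm $\log2+\psi(l/2)$, where $\psi$ is the digamma function. By the duplication formula,
\[
\log\alpha=\log\frac n{32}+\psi(n-2)-\psi(n/2).
\]
For $n=10$ this gives $\alpha=\frac5{16}e^{1/5+1/6+1/7}>\frac5{16}e^{1/2}>\frac12$. For $n\ge11$, the bounds $\log(t-\frac12)<\psi(t)<\log t$ give $\alpha>(n-\frac52)/16>\frac12$. So $\Lambda>0$ by Lemma \ref{lem:area}.

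Under \eqref{cons}, $w_k\to w_*$ implies $\mathcal D$. Both claims now follow from Theorem \ref{thm:rate}.
\end{proof}

Other Hessian approximations of bounded size do not repair this example in high dimension. Here $\sigma_0=\sqrt{n-1}$, so by Theorem \ref{thm:any} convergence almost surely requires $\limsup_k\|H_k+I\|\ge c_0\sqrt{n-1}$, whatever $\delta_k$ is. Reducing the radius does repair it: every $\kappa\le\sqrt{8/(n-1)}$ makes the solution attracting.

We have not decided attraction in the borderline case $\Lambda=0$. Our results also do not cover the variants in \cite{CF} that use a fixed frame or a finite pool of frames.

\end{document}
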